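\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ErrR}{\mathrm{ErrR}}
\newcommand{\dfR}{\mathrm{df}_{\rm R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\avg}{avg}

\title{Optimal Estimation of the Random-X Prediction Error\\ of Arbitrary Linear Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallows's $C_p$ estimates the in-sample prediction error of any linear procedure, whatever the mean function. Out of sample, the predictive model degrees of freedom accounts for the variance, but existing estimates of the bias need a Gaussian model or a stable procedure. We show that neither is necessary. When the covariate distribution is known, the out-of-sample error of every linear procedure fitted to $n$ observations can be estimated from the same $n$ responses. With probability $1-\delta$, the error is of order $\sqrt{\log n\,\log(1/\delta)/n}$, times a scale governed by the size of the fit and its predictive degrees of freedom. The mean function need only be bounded, and the procedure may interpolate and may depend on the design in any way. The rate is optimal, including both logarithms. The mean square version is attained in polynomial time. As a consequence, we obtain an oracle inequality for selection among arbitrary linear procedures, in which every candidate is fitted to the full sample.
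\end{abstract}

\section{Introduction}

Many regression methods are linear in the responses. Examples include ordinary and minimum-norm least squares, kernel methods, splines, nearest neighbors, and any of these applied to a representation learned from the covariates. When prediction is assessed at the training covariates (the Fixed-X setting), one theory covers them all. The $C_p$ criterion estimates the prediction error without a model for the mean function (Mallows, 1973; Efron, 2004). Minimizing it selects a nearly optimal procedure under mild conditions (Li, 1987; Kneip, 1994; Arlot and Bach, 2009).

Interpolating models call for a counterpart of this theory at new covariate values (the Random-X setting), because they all have the same in-sample error. Building on Rosset and Tibshirani (2020), Luan, Lee and Zhu (2021) wrote the expected out-of-sample error of a linear procedure as
$$
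\text{expected training error}\;+\;\text{excess bias}\;+\;\frac{2}{n}\sigma_\varepsilon^2\,\dfR .
$$
Here $\dfR$ is their \textit{predictive model degrees of freedom}, which can be computed from the covariate distribution. Patil, Du and Tibshirani (2024) develop related measures. The difficulty lies in the excess bias, which involves the mean function at points where no response has been seen. Luan et al.\ estimate it by a leave-one-out approximation, without an error bound for general procedures.

The available guarantees rely on additional structure. Some assume Gaussian data (Breiman and Freedman, 1983; Leeb, 2008) or a random matrix model (Patil et al., 2021). Others assume that the fit is stable when an observation is deleted (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). Linearity in the responses does not imply stability in the covariates, and even preprocessing that ignores the responses can bias cross validation (Moscovich and Rosset, 2022). Sample splitting needs no such assumptions, but its guarantees concern fits to a smaller sample (van der Vaart et al., 2006), which can behave very differently near the interpolation threshold. For unrestricted nonlinear rules, consistent estimation of the error can be impossible (Gastpar et al., 2024). Luo and Barber (2024) and Talwar (2026) give related limits for black-box evaluation.

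In this work, we show that linearity alone is enough. For every linear procedure and every known covariate distribution, we construct an estimator of the error $\ErrR_{\bX,\by}$ of the model actually fitted. With probability at least $1-2\delta$,
$$
\bigl|\widehat{\ErrR}-\ErrR_{\bX,\by}\bigr|\le C\tau(\tau+S)\sqrt{\frac{\log n\,\log(1/\delta)}{n}} .
$$
Here $C$ is universal and $\tau$ bounds the mean function and the noise level. The scale $S$ is observable. For the usual procedures, $S^2$ is the squared norm of the fit plus a term of order at most $\tau^2\dfR/n$. Thus the training responses can do the work of an independent test set of size proportional to $n/\log n$. We prove a matching lower bound and derive an oracle inequality for model selection. We also exhibit a least squares procedure with $\dfR=1$ for which both leave-one-out cross validation (LOOCV) and the estimator of Luan et al.\ are inconsistent.

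The proof has two parts. First, a linear fit is an average of functions, each of which ignores a fixed fraction of the responses. These functions still depend on all the covariates, so the ignored observations do not form a valid test set. The second and main part shows that a test set whose covariates were used in training, in any way, can be repaired by reweighting its responses.

Section \ref{sec:setting} gives the setting, and Section \ref{sec:main} states the upper and lower bounds. Section \ref{sec:construction} constructs the estimator. Sections \ref{sec:selection} and \ref{sec:nonlinear} treat model selection and Lipschitz nonlinear procedures. The longer proofs are in the appendix.

\section{Random-X Prediction Error}\label{sec:setting}

We make the following assumptions throughout.
\begin{enumerate}
\item[A0.] The pairs $(x_i,y_i)$, $i=1,\ldots,n$, are i.i.d., with $y_i=\mu(x_i)+\varepsilon_i$ and $\E(\varepsilon_i\mid x_i)=0$. The covariates have an arbitrary distribution $P$ on an arbitrary space.
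\item[A1.] $|\mu(x)|\le\tau$ for all $x$.
\item[A2.] $\E(e^{s\varepsilon_i}\mid x_i)\le e^{s^2\tau^2/2}$ for all $s\in\R$.
\item[A3.] $P$ is known, so that we can integrate with respect to it and sample from it.
\end{enumerate}
The errors may be heteroskedastic or zero, and $\tau$ need not be known. We write $\bX=(x_1,\ldots,x_n)$ and $\by=(y_1,\ldots,y_n)^\top$. The inner product and norm of $L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. For a random variable, $\|Z\|_q=(\E|Z|^q)^{1/q}$. The letter $C$ denotes universal constants, and $0/0=0$.

A \textit{linear procedure} produces the function
$$
\hat\mu(x)=\sum_{i=1}^n h_i(x;\bX)\,y_i ,
$$
where the $h_i$ are jointly measurable and $h_i=h_i(\cdot;\bX)\in L^2(P)$. We assume nothing else about them. With $(x_*,y_*)$ a new observation, the out-of-sample prediction error is
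\begin{equation}\label{eq:expand}
\ErrR_{\bX,\by}=\E[(y_*-\hat\mu(x_*))^2\mid\bX,\by]=\E y_*^2-2\langle\hat\mu,\mu\rangle+\|\hat\mu\|^2 .
\end{equation}
Its conditional mean given $\bX$ is denoted by $\ErrR_\bX$.

Let $\bH=(h_j(x_i;\bX))_{ij}$ be the hat matrix and let $V_\bX=\sum_i\|h_i\|^2$. The predictive model degrees of freedom of Luan et al.\ (2021) is
$$
\dfR=\tr(\bH)+\frac n2V_\bX-\frac12\tr(\bH^\top\bH).
$$
For interpolating procedures, $V_\bX=2\dfR/n-1$. More generally, $V_\bX\le2\dfR/n$ whenever $\tr(\bH^\top\bH)\le2\tr(\bH)$, as is the case for least squares and ridge regression.

\section{Prediction Error Estimation for Linear Procedures}\label{sec:main}

The first term in \eqref{eq:expand} is an ordinary mean and does not depend on the procedure. The last term is known. As in least squares cross validation for densities (Rudemo, 1982), the problem is therefore to estimate the cross term $\langle\hat\mu,\mu\rangle$. We measure the error on the observable scale $S\ge0$ defined by
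\begin{equation}\label{eq:scale}
S^2=\|\hat\mu\|^2+\hat V,\qquad \hat V=\sum_{i=1}^n y_i^2\,\|h_i\|^2 .
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\ge8$ and $q\ge2$. For every linear procedure there is a statistic $\hat c$, based on the training data, $n$ unlabeled draws from $P$ and independent coin flips, such that
\begin{equation}\label{eq:upper}
\left\|\frac{\hat c-\langle\hat\mu,\mu\rangle}{S}\right\|_q\le C\tau\sqrt{\frac{q\log n}{n}} .
\end{equation}
Its definition does not involve $\mu$, $\tau$ or the error distribution. In particular, let $q=\log(1/\delta)\in[2,n]$ and
$$
\widehat{\ErrR}=\frac1n|\by|^2-2\hat c+\|\hat\mu\|^2 .
$$
Then, with probability at least $1-2\delta$,
\begin{equation}\label{eq:tail}
\bigl|\widehat{\ErrR}-\ErrR_{\bX,\by}\bigr|\le C\tau(\tau+S)\sqrt{\frac{\log n\,\log(1/\delta)}{n}} .
\end{equation}
\end{theorem}

The next theorem shows that the product of the two logarithms is unavoidable, and that the term involving $S$ is of the right order for every value of $\dfR$ above $n/2$.

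\begin{theorem}[Lower bound]\label{thm:lower}
Let $P$ be uniform on $[0,1]$, and let the errors be $\mathcal N(0,1)$ and independent of the covariates. Suppose $n$ exceeds a universal constant. For every $v>0$ and every integer $1\le k\le n^{1/4}$, there is an interpolating linear procedure with $\dfR=n(1+v)/2$ and $S^2=2vy_1^2$ such that every estimator $\hat E$ satisfies
$$
\sup_{|\mu|\le1}\Pr\left(\bigl|\hat E-\ErrR_{\bX,\by}\bigr|\ge\frac S2\sqrt{\frac{k\log n}{n}}\right)\ge2^{-k-1}.
$$
The estimator may be randomized and may use any amount of unlabeled data.
\end{theorem}

\subsection{Properties}

\begin{remark}[Connection to $\dfR$]
We have $\E(\hat V\mid\bX)\le2\tau^2V_\bX$. Suppose that $\tau$ is fixed, $\|\hat\mu\|=O_p(1)$ and $V_\bX\le2\dfR/n$. Taking $q=2$ gives
$$
\widehat{\ErrR}-\ErrR_{\bX,\by}=O_p\left(\sqrt{\Bigl(1+\frac{\dfR}{n}\Bigr)\frac{\log n}{n}}\right).
$$
The rate is nearly parametric whenever $\dfR=O(n)$, and the estimator is consistent whenever $\dfR=o(n^2/\log n)$.
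\end{remark}

\begin{remark}[Interpolation threshold]
Suppose that $\mathrm{Var}(\varepsilon_i\mid x_i)\ge\sigma^2>0$, and put $R=\E(\|\hat\mu-\mu\|^2\mid\bX)$. Then $R\ge\sigma^2V_\bX$, and so
$$
\tau^2+\E(S^2\mid\bX)\le3\tau^2+2R+2\tau^2R/\sigma^2\le4(\tau/\sigma)^2\,\ErrR_\bX .
$$
For fixed $\tau$ and $\sigma$, the estimation error is thus $O_p(\sqrt{\ErrR_\bX\log n/n})$ with no condition on $\dfR$. Relative to $\ErrR_\bX$, the bound improves at the peak of a double descent curve.
\end{remark}

\begin{remark}[Unbounded mean functions]
Let $\mu^\tau$ be $\mu$ clipped to $[-\tau,\tau]$. Replacing $\mu$ by $\mu^\tau$ changes the sample with probability at most $nP(|\mu|>\tau)$, and changes the cross term by at most $S\|\mu-\mu^\tau\|$. If $\mu(x_*)$ is sub-Gaussian, as in a Gaussian linear model, both effects are negligible for $\tau$ of order $\sqrt{\log(n/\delta)}$.
\end{remark}

\begin{remark}[Knowledge of $P$]
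Assumption A3 cannot simply be dropped. Consider least squares through the origin with $P$ uniform on $\{\pm1\}$ and $\mu(x)=x\mathbf 1_{\{|x|\le1\}}$. Moving mass $n^{-2}$ to $\{\pm n\}$ changes the law of the sample by at most $1/n$ in total variation. It increases the prediction error by $1+o_p(1)$ and $\dfR$ by $1/2+o(1)$.
\end{remark}

The procedure in Theorem \ref{thm:lower} makes large predictions on a small set. When the predictions are uniformly bounded, the factor $\log n$ disappears.

\begin{proposition}[Bounded hat vectors]\label{prop:bounded}
Suppose in addition that $|y_i|\le\tau$ and $\sum_i|h_i(x;\bX)|\le\Lambda$ for all $x$ and $\bX$. For $n\ge8$ and $q\ge2$, there is a statistic $\hat c$ with
$$
\|\hat c-\langle\hat\mu,\mu\rangle\|_q\le C\Lambda\tau^2\sqrt{q/n}.
$$
\end{proposition}

\subsection{Examples}

\begin{example}[Least squares]
Let $\phi(x;\bX)\in\R^p$ be square integrable features, which may be selected or learned from the training covariates. Let $\Phi$ be the resulting design matrix and $\Sigma=\int\phi\phi^\top dP$. The ordinary or minimum-norm least squares coefficient is $\hat\beta=\Phi^+\by$. Theorem \ref{thm:upper} applies with
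$$
S^2=\hat\beta^\top\Sigma\hat\beta+\sum_i y_i^2\,[(\Phi^+)^\top\Sigma\Phi^+]_{ii}.
$$
There is no condition on $p/n$, on the spectrum of $\Sigma$, or on the method that produced the features.
\end{example}

\begin{example}[Local averaging]
If the $h_i$ are nonnegative and sum to one, then $\Lambda=1$ in Proposition \ref{prop:bounded}. This covers nearest neighbors, the weighted interpolants of Luan et al.\ (2021, Example 3.2), and averages over the cells of any clustering of the covariates.
\end{example}

\begin{example}[A surrogate variable]\label{ex:surrogate}
Let $x=(x^{(0)},x^{(1)},\ldots)$ consist of independent random signs, and let $y=x^{(0)}+\varepsilon$ with independent $\mathcal N(0,\sigma^2)$ errors. Suppose $x^{(0)}$ will be unavailable at prediction time. We choose the first variable $J\ge1$ that agrees with it on the whole sample, and regress $y$ on $x^{(J)}$ without an intercept. This linear procedure has $\dfR=1$, and $\ErrR_{\bX,\by}\to\sigma^2+2$ in probability.

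The estimator of Luan et al.\ converges to $\sigma^2$. LOOCV, with the choice of $J$ repeated in every fold, converges in distribution to $\sigma^2+4U$, where $U$ is uniform on $[0,1]$. See Appendix \ref{app:example}. Since $S=O_p(1)$, the estimator in Theorem \ref{thm:upper} has error $O_p(\sqrt{\log n/n})$.
\end{example}

\section{Construction of the Estimator}\label{sec:construction}

\subsection{Validation at Reused Covariates}

Suppose a function $g$ was built from $x_1,\ldots,x_m$ but not from their responses. The average $m^{-1}\sum_i g(x_i)y_i$ may say nothing about $\langle g,\mu\rangle$, since the values $g(x_i)$ can be unrelated to the values of $g$ elsewhere. Nevertheless, suitable weights always exist.

\begin{theorem}\label{thm:validation}
Let $(x_i,y_i)$, $i\le m$, satisfy A0--A3, and let $\zeta$ be an observed random element independent of them. Let $g=g(\cdot;x_1,\ldots,x_m,\zeta)\in L^2(P)$ be given by a jointly measurable rule. For each $q\ge2$, there are weights $v_i$, depending only on the covariates, $\zeta$, $m$ unlabeled draws and coin flips, such that
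$$
\left\|\frac{\sum_{i\le m}v_iy_i-\langle g,\mu\rangle}{\|g\|}\right\|_q\le C\tau\sqrt{\frac{q\log(2m)}{m}} .
$$
\end{theorem}

The upper bound follows by splitting the responses while keeping the whole design.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $n$ columns of the Sylvester--Hadamard matrix of order $2^{\lceil\log_2n\rceil}$. The resulting rows $s\in\{\pm1\}^n$ satisfy $\avg_s s_is_j=\mathbf 1_{\{i=j\}}$. Call a row balanced if $|\sum_is_i|\le n/2$. By Chebyshev's inequality, the fraction of balanced rows is at least $1-4/n\ge1/2$.

Let $\mathcal I$ list the two sets $\{i:s_i=1\}$ and $\{i:s_i=-1\}$ for each balanced row. It has at most $4n$ members, each of size at least $n/4$. For $I\in\mathcal I$, put
$$
g_I=2\sum_{i\notin I}y_ih_i .
$$
The two functions arising from a row $s$ are $\hat\mu\pm\sum_is_iy_ih_i$. The average of $\|\sum_is_iy_ih_i\|^2$ over all rows is $\hat V$. Therefore
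$$
\avg_{I}g_I=\hat\mu,\qquad\avg_{I}\|g_I\|^2\le\|\hat\mu\|^2+2\hat V\le2S^2 .
$$
Apply Theorem \ref{thm:validation} to $g_I$ and the observations in $I$, taking $\zeta$ to be the remaining observations. Write the resulting estimate as $\hat c_I=\langle g_I,\mu\rangle+\|g_I\|e_I$, and set $\hat c=\avg_I\hat c_I$. By the Cauchy--Schwarz inequality,
$$
|\hat c-\langle\hat\mu,\mu\rangle|\le\sqrt2\,S\,\bigl(\avg_Ie_I^2\bigr)^{1/2}.
$$
Minkowski's inequality in $L^{q/2}$ gives $\|(\avg_Ie_I^2)^{1/2}\|_q\le\max_I\|e_I\|_q$, which proves \eqref{eq:upper}. For \eqref{eq:tail}, apply Markov's inequality to \eqref{eq:upper} and Bernstein's inequality to the sub-exponential variables $y_i^2$.
\end{proof}

\subsection{A Finite Population Problem}

To prove Theorem \ref{thm:validation}, we pair each covariate with an unlabeled draw, as in the symmetrization argument of Vapnik and Chervonenkis (1971). Index the $N=2m$ points by $(i,+)$ and $(i,-)$. A sign vector $\omega\in\{\pm1\}^m$ determines an observed half and an unobserved half,
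$$
O_\omega=\{(i,\omega_i):i\le m\},\qquad U_\omega=\{(i,-\omega_i):i\le m\}.
$$
Let $\E_\omega$ denote the uniform average over $\omega$. We wish to estimate a linear combination of the unobserved values whose coefficients depend arbitrarily on $\omega$.

\begin{theorem}\label{thm:finite}
For each $\omega$, let $a_\omega\in\R^N$ be supported on $U_\omega$, with $|a_\omega|\le1$. For every $q\ge2$, there are vectors $w_\omega$ supported on $O_\omega$, with $|w_\omega|\le7$, such that
$$
\bigl(\E_\omega|(a_\omega-w_\omega)^\top\theta|^q\bigr)^{1/q}\le47\sqrt{q\log N}\;|\theta|_\infty\quad\text{for all }\theta\in\R^N .
$$
\end{theorem}

This formulation, with worst-case values and a known random sampling scheme, is that of Chen, Valiant and Valiant (2020). They compute nearly optimal weights for estimating the mean of a random target set under squared loss, and they ask which schemes admit a small error. Theorem \ref{thm:finite} shows that observing one random member of each pair suffices for every sample-dependent linear target.

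By duality, it is enough to handle one prior distribution of $\theta$ at a time. This leads to the following comparison of the two halves, in which $\KL$ denotes relative entropy and $F_J$ is the restriction of a vector $F$ to $J$.

\begin{lemma}\label{lem:entropy}
Let $\pi$ be a distribution on $\{\pm1\}^N$. There is a function $Z(\omega)\ge0$ with $\E_\omega e^{Z}\le2$ such that, for every $\omega$ and every distribution $\rho\ll\pi$, the mean vector $F=\E_\rho\theta$ satisfies
$$
|F_{U_\omega}|^2\le49|F_{O_\omega}|^2+800\,\{\KL(\rho\|\pi)+Z(\omega)+1\}\log N .
$$
\end{lemma}

The proof describes $F$ by a short sequence of multiplicative updates, a device familiar from Hardt and Rothblum (2010). It then counts level sets, as in work on restricted isometries (Bourgain, 2014; Haviv and Regev, 2017). Treating the scales separately would cost a second logarithm. We avoid this by charging the updates at all scales to a single entropy budget. Uniform convexity plays a similar role in Gu\'edon et al.\ (2008).

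\subsection{Computation}

The weights in Theorem \ref{thm:finite} solve a convex program of exponential size. For $q=2$, a polynomial number of simulated designs is enough. Let $\mathcal K$ be the set of positive semi-definite $N\times N$ matrices with diagonal entries at most one. For $\Gamma\in\mathcal K$, let $w(\Gamma,\omega)$ minimize
$$
(a_\omega-w)^\top\Gamma(a_\omega-w)
$$
over vectors $w$ supported on $O_\omega$ with $|w|\le2$. This amounts to imputing the unobserved values by ridge regression with kernel $\Gamma$. The following scheme learns suitable kernels without seeing $\theta$.

\begin{center}
\begin{tabular}{p{0.9\textwidth}}
\hline
A scheme for computing the weights\\
\hline
Step 1: Set $\Gamma_1=0$ and $T=N^2$.\\
Step 2: For $t=1,\ldots,T$, draw $\omega^t$ uniformly and set $r_t=a_{\omega^t}-w(\Gamma_t,\omega^t)$. Let $\Gamma_{t+1}$ be the Frobenius projection of $\Gamma_t+r_tr_t^\top/5$ onto $\mathcal K$.\\
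Step 3: At the observed $\omega$, return $w_\omega=T^{-1}\sum_{t=1}^Tw(\Gamma_t,\omega)$.\\
\hline
\end{tabular}
\end{center}

Step 2 is online gradient ascent (Zinkevich, 2003). The relaxation to $\mathcal K$ comes from Chen et al.\ (2020), and Brown-Cohen (2021) used online methods to solve their problem.

\begin{theorem}\label{thm:algorithm}
For $a_\omega$ as in Theorem \ref{thm:finite}, the returned weights satisfy $|w_\omega|\le2$ and
$$
\E[\{(a_\omega-w_\omega)^\top\theta\}^2]\le(64\log N+6)\,|\theta|_\infty^2\quad\text{for all }\theta\in\R^N,
$$
where the expectation is over the independent uniform vectors $\omega,\omega^1,\ldots,\omega^T$.
\end{theorem}

These weights can replace those of Theorem \ref{thm:finite} in the proof of Theorem \ref{thm:validation}. Hence \eqref{eq:upper} with $q=2$ is attained using $O(n^3)$ refits and as many convex problems of polynomial size. For this bound, A2 can be weakened to $\E(\varepsilon_i^2\mid x_i)\le\tau^2$.

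\section{Model Selection}\label{sec:selection}

Consider $M\ge2$ linear procedures, all fitted to the full sample. Let $L_k=\|\hat\mu_k-\mu\|^2$ be the excess prediction error of the $k$th fit, and define $\hat V_k$ as in \eqref{eq:scale}. The difference of two linear procedures is linear, so Theorem \ref{thm:upper} compares two good fits more accurately than it evaluates either one.

Fix $\gamma\in(0,1]$ and $\delta\in(0,1/2]$. For each pair $(k,l)$, let $\hat c_{kl}$ and $S_{kl}$ be the statistic and the scale for $\hat\mu_k-\hat\mu_l$, with $q=2\log(M/\delta)$. We estimate $L_k-L_l$ by
$$
\Delta_{kl}=\|\hat\mu_k\|^2-\|\hat\mu_l\|^2-2\hat c_{kl}.
$$
We first choose a pilot by pairwise comparisons, in the spirit of Birg\'e (2006), and then compare every candidate with it:
\begin{align*}
k_0&=\arg\min_k\max_l\bigl\{\Delta_{kl}+\hat V_k-\hat V_l-S_{kl}^2/8\bigr\},\\
\hat k&=\arg\min_k\bigl\{\Delta_{kk_0}+\gamma S_{kk_0}^2/16\bigr\}.
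\end{align*}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
For $n\ge8$, with probability at least $1-\delta$,
$$
L_{\hat k}\le\min_k\bigl\{(1+\gamma)L_k+\gamma\hat V_k\bigr\}+\frac{C\tau^2\log n\,\log(M/\delta)}{\gamma n}.
$$
\end{theorem}

\begin{remark}[Asymptotic optimality]
Suppose that $\mathrm{Var}(\varepsilon_i\mid x_i)\ge\sigma^2>0$, with $\sigma$ and $\tau$ fixed. Let $k_*$ minimize $\E(L_k\mid\bX)$, or equivalently $\ErrR_\bX$, and put $R_*=\E(L_{k_*}\mid\bX)$. Then $\E(L_{k_*}+\hat V_{k_*}\mid\bX)\le(1+2\tau^2/\sigma^2)R_*$. If $nR_*/(\log n\log M)\to\infty$ in probability and $\gamma,\delta\to0$ slowly enough, Markov's inequality gives
$$
L_{\hat k}\le L_{k_*}+o_p(R_*).
$$
This is a Random-X counterpart of the optimality of $C_p$ (Li, 1987). The candidates need not be nested or stable, and they may lie on both sides of the interpolation threshold.
\end{remark}

\section{Nonlinear Procedures and Other Losses}\label{sec:nonlinear}

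Luan et al.\ (2021) ask for an extension to generalized linear models. For a loss of the form $\psi(f)-yf+b(y)$, the prediction error of a fit $\hat f$ is
$$
\int\psi(\hat f)\,dP-\langle\hat f,\mu\rangle+\E b(y_*).
$$
This form includes the logistic and Poisson deviances, and once again only the cross term is difficult. Theorem \ref{thm:validation} applies when the fit is Lipschitz in the responses, however it depends on the design.

\begin{proposition}
Let $n\ge2$. Suppose that $\hat f(\bX,\by)\in L^2(P)$ and
$$
\|\hat f(\bX,\by)-\hat f(\bX,\by')\|\le\Lambda_\bX|\by-\by'|/\sqrt n\quad\text{for all }\by,\by'.
$$
Then for each $q\ge2$ there is a statistic satisfying \eqref{eq:upper}, with $\hat\mu$ replaced by $\hat f$ and $S$ replaced by $\|\hat f(\bX,0)\|+\Lambda_\bX|\by|_\infty\log n$.
\end{proposition}

\begin{proof}
Let $K=\lceil\log_2n\rceil$ and $m_k=\min(2^k,n)$ for $0\le k\le K$. Let $f_k$ be the fit with the first $m_k$ responses set to zero. Put $g_k=f_k-f_{k+1}$ for $k<K$ and $g_K=f_K=\hat f(\bX,0)$. Then $\hat f=(\hat f-f_0)+\sum_kg_k$, where
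$$
\|\hat f-f_0\|\le\Lambda_\bX|\by|_\infty/\sqrt n,\qquad\|g_k\|\le\Lambda_\bX|\by|_\infty\sqrt{m_k/n}\quad(k<K).
$$
Estimate $\langle g_k,\mu\rangle$ from the first $m_k$ observations by Theorem \ref{thm:validation}, and add the estimates. The total error is at most $\tau\|\hat f-f_0\|+\sum_k\|g_k\||e_k|$, where $\|e_k\|_q\le C\tau\sqrt{q\log(2n)/m_k}$. Divide by the stated scale and apply Minkowski's inequality.
\end{proof}

\section{Conclusion and Discussion}

We have determined the worst-case accuracy with which the out-of-sample error of a linear procedure can be estimated when the covariate distribution is known. Reusing the training responses costs a factor of order $\log n$ in sample size compared with an independent test set. For local averaging of bounded responses, it costs only a constant factor. The predictive model degrees of freedom, introduced to measure excess variance, also controls the accuracy of the estimate. No stability condition is needed for either estimation or selection.

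These results concern what is statistically possible. The constants have not been optimized, and the polynomial-time scheme is far more expensive than LOOCV. We do not know whether the exponential tail in \eqref{eq:tail}, and with it the $\log M$ dependence in Theorem \ref{thm:oracle}, can be attained in polynomial time. It is also open whether the factor $\log n$, which is necessary for estimation, is necessary for selection.

\appendix

\section{Proofs}

We use the minimax theorem for continuous convex--concave functions on compact convex sets. We also use the Gibbs variational formula on a finite set,
$$
\log\E_\pi e^{f}=\max_{\rho\ll\pi}\{\E_\rho f-\KL(\rho\|\pi)\}.
$$
When a convex program has several solutions, we take the one of smallest norm, which is a measurable choice.

\subsection{Proof of Lemma \ref{lem:entropy}}

Let $K$ be the smallest positive integer with $4^K\ge m$, so that $2K\le N$. Put $\eta_k=2^{-k-2}$ for $1\le k\le K$.

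\medskip\noindent\textit{Step 1: a family of sets depending only on $\pi$.}
A letter is a triple $(j,s,k)$, where $j$ is one of the $N$ coordinates, $s=\pm1$ and $1\le k\le K$. There are $A=2NK\le N^2$ letters. For a finite word $W$ of length $|W|\ge0$, define
$$
\pi_W(\theta)\propto\pi(\theta)\exp\Bigl(\sum_{(j,s,k)\text{ in }W}s\eta_k\theta_j\Bigr),\qquad G^W=\E_{\pi_W}\theta,
$$
where letters are counted with multiplicity. Let $J(W,k)=\{j:|G^W_j|>3\eta_k\}$.

For a fixed set $J$, put $D_\omega(J)=|J\cap U_\omega|-3|J\cap O_\omega|$. The expectation $\E_\omega e^{D_\omega(J)/2}$ factors over the $m$ pairs. A pair contributes $1$, $(e^{1/2}+e^{-3/2})/2$ or $e^{-1}$, according as it has zero, one or two members in $J$. Each factor is at most one. Define $Z$ by
$$
e^{Z(\omega)}=1+\frac1{2K}\sum_{k=1}^K\sum_W(2A)^{-|W|}\,e^{D_\omega(J(W,k))/2}.
$$
Since $\sum_W(2A)^{-|W|}=2$, we have $\E_\omega e^Z\le2$. Keeping one term of the sum, and using $2K\le N$ and $2A\le N^3$, gives
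\begin{equation}\label{eq:discrepancy}
D_\omega(J(W,k))\le2Z(\omega)+2\log N+6|W|\log N\quad\text{for all }\omega,W,k.
\end{equation}

\noindent\textit{Step 2: describing $F$.}
Fix $\rho$ and let $\kappa=\KL(\rho\|\pi)$. Starting from the empty word, run phases $k=1,\ldots,K$. In phase $k$, as long as some $j$ has $|F_j-G_j^W|>\eta_k$, append the letter $(j,s,k)$ with $s=\mathrm{sign}(F_j-G^W_j)$. By Hoeffding's lemma, this changes $\KL(\rho\|\pi_W)$ by
$$
-s\eta_kF_j+\log\E_{\pi_W}e^{s\eta_k\theta_j}\le-s\eta_k(F_j-G^W_j)+\eta_k^2/2\le-\eta_k^2/2 .
$$
Relative entropy is nonnegative, so every phase ends. If phase $k$ appends $n_k$ letters, then $\sum_kn_k4^{-k}\le32\kappa$. Let $W_k$ be the word at the end of phase $k$. Since $|W_k|=n_1+\cdots+n_k$,
\begin{equation}\label{eq:budget}
\sum_{k=1}^K4^{-k}|W_k|\le\frac43\sum_{k=1}^Kn_k4^{-k}\le\frac{128}{3}\kappa .
\end{equation}
Moreover, $|F-G^{W_k}|_\infty\le\eta_k$. Hence $J_k=J(W_k,k)$ satisfies
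\begin{equation}\label{eq:levels}
\{j:|F_j|>2^{-k}\}\subseteq J_k\subseteq\{j:|F_j|>2^{-k-1}\}.
\end{equation}

\noindent\textit{Step 3: summing over levels.}
For $|f|\le1$, summing geometric series shows that
$$
f^2\le4^{-K}+3\sum_{k=1}^K4^{-k}\mathbf 1_{\{|f|>2^{-k}\}},\qquad\sum_{k=1}^K4^{-k}\mathbf 1_{\{|f|>2^{-k-1}\}}\le\frac{16}3f^2 .
$$
Combining these inequalities with \eqref{eq:discrepancy}--\eqref{eq:levels}, we obtain
\begin{align*}
|F_{U_\omega}|^2&\le1+3\sum_k4^{-k}|J_k\cap U_\omega|\\
&=1+9\sum_k4^{-k}|J_k\cap O_\omega|+3\sum_k4^{-k}D_\omega(J_k)\\
&\le1+48|F_{O_\omega}|^2+2Z(\omega)+2\log N+768\kappa\log N .
\end{align*}
The lemma follows because $N\ge2$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

Put $B=800\log N$ and $\lambda=2\sqrt{q/B}$. Among all families $(w_\omega)$ satisfying the support and norm constraints, choose one that minimizes
\begin{equation}\label{eq:game}
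\max_{\theta\in\{\pm1\}^N}\E_\omega\exp\{\lambda(a_\omega-w_\omega)^\top\theta\}.
\end{equation}
By the minimax theorem, the minimum equals
$$
\max_\pi\ \E_\omega\min_{w_\omega}\E_\pi\exp\{\lambda(a_\omega-w_\omega)^\top\theta\},
$$
where $\pi$ ranges over distributions on $\{\pm1\}^N$.

Fix $\pi$ and $\omega$, and write $F=\E_\rho\theta$. The Gibbs formula, a second use of the minimax theorem, and Lemma \ref{lem:entropy} give
\begin{align*}
\min_{w_\omega}\log\E_\pi e^{\lambda(a_\omega-w_\omega)^\top\theta}
&=\max_{\rho\ll\pi}\bigl\{\lambda(a_\omega^\top F-7|F_{O_\omega}|)-\KL(\rho\|\pi)\bigr\}\\
&\le\sup_{\kappa\ge0}\bigl\{\lambda\sqrt{B(\kappa+Z(\omega)+1)}-\kappa\bigr\}\\
&\le\lambda^2B/4+Z(\omega)+1 .
\end{align*}
Here we used $a_\omega^\top F\le|F_{U_\omega}|$ and $\lambda\sqrt{Bx}\le\lambda^2B/4+x$. Thus the minimum of \eqref{eq:game} is at most $2e^{q+1}$. By convexity, the same bound holds for all $\theta\in[-1,1]^N$.

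Apply this bound to $\theta$ and $-\theta$, and use $|x|^q\le\{q/(e\lambda)\}^q(e^{\lambda x}+e^{-\lambda x})$. This yields
$$
\E_\omega|(a_\omega-w_\omega)^\top\theta|^q\le4e\,(q/\lambda)^q .
$$
Since $q\ge2$, the $q$th root is at most $\sqrt{eqB}\le47\sqrt{q\log N}$. The result for general $\theta$ follows by scaling. \qed

\subsection{Proof of Theorem \ref{thm:validation}}\label{app:validation}

Condition on $\zeta$. Replace the rule $g$ by $g/\|g\|$, and multiply the final weights by the original $\|g\|$. It then suffices to bound the unnormalized error when $\|g\|\le1$ for every design.

Put $\ell=q\log(2m)\ge1$. If $\ell\ge m$, zero weights suffice, because $|\langle g,\mu\rangle|\le\tau$. Otherwise, let $\bar g=g\mathbf 1_{\{g^2\le m/\ell\}}$. Then
\begin{equation}\label{eq:truncation}
|\langle g-\bar g,\mu\rangle|\le\tau\sqrt{\ell/m}.
\end{equation}

Draw $x_1',\ldots,x_m'$ from $P$ and a uniform sign vector $\omega^*$. Set $z_{(i,\omega_i^*)}=x_i$ and $z_{(i,-\omega_i^*)}=x_i'$. The pool $z$ is an i.i.d.\ sample independent of $\omega^*$. For each $\omega$, let $\bar g_\omega$ be the truncated function built from the design $(z_{(i,\omega_i)})_{i\le m}$, and define
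$$
b_{\omega,j}=\frac{\bar g_\omega(z_j)}{2\sqrt m}\mathbf 1_{\{j\in U_\omega\}},\qquad a_\omega=b_\omega\mathbf 1_{\{|b_\omega|\le1\}}.
$$
The family $(a_\omega)$ is a function of $z$ alone. Take $(w_\omega)$ from Theorem \ref{thm:finite}. Write $a,b,w$ for the vectors at $\omega^*$, and set $v_i=2w_{(i,\omega_i^*)}/\sqrt m$. With $\theta_j=\mu(z_j)$,
\begin{align*}
\sum_iv_iy_i-\langle\bar g,\mu\rangle
={}&\sum_iv_i\varepsilon_i+\frac2{\sqrt m}(w-a)^\top\theta+\frac2{\sqrt m}(a-b)^\top\theta\\
&+\Bigl\{\frac1m\sum_i\bar g(x_i')\mu(x_i')-\langle\bar g,\mu\rangle\Bigr\}.
\end{align*}
We bound the $L^q$ norms of the four terms in order.

\begin{enumerate}
\item[(i)] Given $z$ and $\omega^*$, the errors are independent and satisfy A2, and $|v|\le14/\sqrt m$. The first term is therefore conditionally sub-Gaussian, with norm at most $C\tau\sqrt{q/m}$.

\item[(ii)] Given $z$, the vector $\theta$ is fixed and $\omega^*$ is uniform. By Theorem \ref{thm:finite}, the second term has norm at most $94\tau\sqrt{\ell/m}$.

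\item[(iii)] The third term is at most $\tau\sqrt m\,\mathbf 1_{\{|b|>1\}}$ in absolute value. Given $x_1,\ldots,x_m$, the variables $\xi_i=(\ell/m)\bar g(x_i')^2$ are independent and lie in $[0,1]$, and their sum has mean at most $\ell$. Hence
$$
\Pr(|b|>1)=\Pr\Bigl(\sum_i\xi_i>4\ell\Bigr)\le e^{(e-1)\ell-4\ell}\le(2m)^{-2q}.
$$
The norm of the third term is thus at most $\tau/\sqrt m$.

\item[(iv)] Given $x_1,\ldots,x_m$, the variables $\bar g(x_i')\mu(x_i')$ are i.i.d., have variance at most $\tau^2$, and are bounded by $\tau\sqrt{m/\ell}$. By Bernstein's inequality in moment form, the last term has norm at most
$$
C\tau\bigl(\sqrt{q/m}+q/\sqrt{m\ell}\bigr)\le C\tau\sqrt{\ell/m}.
$$
\end{enumerate}
Adding these bounds and \eqref{eq:truncation} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:algorithm}}

We first show that, for a fixed $\Gamma\in\mathcal K$, the residual $r=a_\omega-w(\Gamma,\omega)$ satisfies
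\begin{equation}\label{eq:ridge}
\E_\omega(r^\top\Gamma r)\le64\log N+1 .
\end{equation}
Write $\Gamma_{jk}=f_j^\top f_k$, where $f_j\in\R^N$ and $|f_j|\le1$. Put $\alpha=16\log N$ and $A_J=\sum_{j\in J}f_jf_j^\top$. The matrix $B=(A_{O_\omega}+A_{U_\omega})/2+\alpha I$ does not depend on $\omega$. Define
$$
Q_j=B^{-1/2}f_jf_j^\top B^{-1/2},\qquad D_i=(Q_{(i,-)}-Q_{(i,+)})/2 .
$$
Then $Q_j^2\preceq Q_j/\alpha$ and $\sum_jQ_j\preceq2I$. It follows that $\sum_iD_i^2\preceq\frac12\sum_jQ_j^2\preceq I/\alpha$. Also,
$$
B^{-1/2}(A_{O_\omega}+\alpha I)B^{-1/2}=I-\sum_i\omega_iD_i .
$$

For symmetric $N\times N$ matrices with $\sum_iD_i^2\preceq\nu I$, Theorem 4.1 of Tropp (2012) states that
$$
\Pr\Bigl\{\lambda_{\max}\Bigl(\sum_i\omega_iD_i\Bigr)\ge s\Bigr\}\le Ne^{-s^2/(2\nu)}\quad\text{for }s\ge0.
$$
Take $s=1/2$ and $\nu=1/\alpha$. With probability at least $1-1/N$, we obtain $A_{O_\omega}+\alpha I\succeq B/2\succeq A_{U_\omega}/4$.

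Let $f=\sum_ja_{\omega,j}f_j$. The Cauchy--Schwarz inequality gives $ff^\top\preceq A_{U_\omega}$. On the preceding event, the ridge regression formula therefore gives
$$
\min_w\Bigl\{\Bigl|f-\sum_{j\in O_\omega}w_jf_j\Bigr|^2+\alpha|w|^2\Bigr\}=\alpha f^\top(A_{O_\omega}+\alpha I)^{-1}f\le4\alpha .
$$
The minimizer has norm at most $2$, so it is feasible for the problem defining $w(\Gamma,\omega)$. Hence $r^\top\Gamma r\le4\alpha$ on this event. Off the event, comparison with $w=0$ gives $r^\top\Gamma r\le N$. This proves \eqref{eq:ridge}.

Now fix $\theta$ with $|\theta|_\infty\le1$, so that $\theta\theta^\top\in\mathcal K$. Projection onto $\mathcal K$ is a contraction and $|r_t|^2\le5$. Thus, in Frobenius norm,
$$
\|\Gamma_{t+1}-\theta\theta^\top\|_F^2\le\|\Gamma_t-\theta\theta^\top\|_F^2-\tfrac25\{(r_t^\top\theta)^2-r_t^\top\Gamma_tr_t\}+1 .
$$
Summing over $t$ and using $\|\theta\theta^\top\|_F^2\le N^2=T$, we get
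$$
\frac1T\sum_t(r_t^\top\theta)^2\le\frac1T\sum_tr_t^\top\Gamma_tr_t+5 .
$$
Since $\omega^t$ is independent of $\Gamma_t$, \eqref{eq:ridge} shows that the right side has mean at most $64\log N+6$. Finally, $(\Gamma_t,\omega)$ has the same law as $(\Gamma_t,\omega^t)$. Jensen's inequality transfers the bound to the average in Step 3. That average has norm at most $2$ by convexity. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Divide $[0,1]$ into $K=\lceil4n/\log n\rceil$ equal cells. The number of cells containing no observation has mean
$$
K(1-1/K)^n\ge Ke^{-2n/K}\ge4\sqrt n/\log n .
$$
Its variance is at most its mean, because the indicators of being empty are negatively correlated. By Chebyshev's inequality, for large $n$ at least $n^{1/4}$ cells are empty with probability at least $1/2$.

Let $A$ be the union of the $k$ cells with the fewest observations, with ties broken by position. Define $\hat\mu(x_i)=y_i$, and at all other points let
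$$
\hat\mu(x)=y_1\sqrt{vK/k}\;\mathbf 1_A(x).
$$
This is an interpolating linear procedure with $V_\bX=v$ and $\|\hat\mu\|^2=\hat V=vy_1^2$.

Let $\mu$ take independent uniform values $\theta_j\in\{\pm1\}$ on the cells. Then
$$
\ErrR_{\bX,\by}=2+vy_1^2-2y_1\sqrt{\frac v{kK}}\sum_{j:\,\text{cell }j\subseteq A}\theta_j .
$$
When $A$ contains no observation, the $k$ signs in this sum are still independent and uniform given all the information available to $\hat E$. The sum then equals each of $k$ and $-k$ with conditional probability $2^{-k}$. One of the two corresponding prediction errors differs from $\hat E$ by at least
$$
2|y_1|\sqrt{vk/K}=S\sqrt{2k/K}\ge\frac S2\sqrt{\frac{k\log n}n}.
$$
The probability of such an error, averaged over $\mu$, is at least $2^{-k-1}$. The same is therefore true for some fixed $\mu$. \qed

\subsection{Proof of Proposition \ref{prop:bounded}}

The functions $g_I$ in the proof of Theorem \ref{thm:upper} are bounded by $2\Lambda\tau$ for every design. After rescaling, it suffices to show that the unnormalized error in Theorem \ref{thm:validation} can be made at most $C\tau\sqrt{q/m}$ in $L^q$ when $|g|\le1$.

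Use the pool of Appendix \ref{app:validation} without truncation. Put $a_{\omega,j}=g_\omega(z_j)\mathbf 1_{\{j\in U_\omega\}}$, and minimize \eqref{eq:game} over $w_\omega$ supported on $O_\omega$ with $|w_\omega|_\infty\le1$. As in Appendix \ref{app:finite}, for each $\pi$ and $\omega$,
\begin{align*}
\min_{w_\omega}\log\E_\pi e^{\lambda(a_\omega-w_\omega)^\top\theta}
&\le\max_\rho\Bigl\{\lambda\sum_i\omega_i(|F_{(i,-)}|-|F_{(i,+)}|)-\KL(\rho\|\pi)\Bigr\}\\
&\le\tfrac12\{M_-(\omega)+M_+(-\omega)\},
\end{align*}
where $M_\pm(\omega)=\max_\rho\{2\lambda\sum_i\omega_i|F_{(i,\pm)}|-\KL(\rho\|\pi)\}$.

We remove the absolute values by the usual contraction argument. For bounded functions $u$ and $f$ of $\rho$, the number $\sup(u+|f|)$ is the larger of $\sup(u+f)$ and $\sup(u-f)$, while $\sup(u-|f|)$ is at most the smaller. Averaging over one sign $\omega_i$ at a time, we see that deleting an absolute value cannot decrease $\E_\omega e^{M_\pm}$. By the Gibbs formula,
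$$
\E_\omega e^{M_\pm}\le\E_\omega\E_\pi\exp\Bigl(2\lambda\sum_i\omega_i\theta_{(i,\pm)}\Bigr)\le e^{2\lambda^2m}.
$$
The Cauchy--Schwarz inequality now bounds the minimum of \eqref{eq:game} by $e^{2\lambda^2m}$. Take $\lambda=\sqrt{q/(2m)}$ and pass to moments as in Appendix \ref{app:finite}. This gives
$$
\bigl(\E_\omega|(a_\omega-w_\omega)^\top\theta|^q\bigr)^{1/q}\le2\sqrt{qm}\,|\theta|_\infty .
$$
Set $v_i=w_{(i,\omega_i^*)}/m$. The remaining errors are $\sum_iv_i\varepsilon_i$ and $m^{-1}\sum_ig(x_i')\mu(x_i')-\langle g,\mu\rangle$. By A2 and Hoeffding's inequality, each has $L^q$ norm at most $C\tau\sqrt{q/m}$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

By \eqref{eq:upper}, Markov's inequality and a union bound, with probability at least $1-M^2e^{-q}\ge1-\delta$,
$$
|\Delta_{kl}-(L_k-L_l)|\le rS_{kl}\quad\text{for all }k,l,\qquad\text{where }r=C\tau\sqrt{q\log n/n}.
$$
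We work on this event. Put $T_k=L_k+\hat V_k$ and $T_*=\min_kT_k$. The triangle inequality gives $S_{kl}^2\le2(T_k+T_l)$.

Since $rS_{kl}\le S_{kl}^2/8+2r^2$, the expression defining $k_0$ satisfies
$$
\tfrac12T_k-\tfrac32T_l-2r^2\le\Delta_{kl}+\hat V_k-\hat V_l-S_{kl}^2/8\le T_k-T_l+2r^2 .
$$
For a minimizer of $T_k$, its maximum over $l$ is at most $2r^2$. The same must hold for $k_0$, and hence $T_{k_0}\le3T_*+8r^2$. It follows that $S_{kk_0}^2\le8T_k+16r^2$ for every $k$.

Next, use $rS_{kl}\le\gamma S_{kl}^2/16+4r^2/\gamma$ and the definition of $\hat k$. For every $k$,
\begin{align*}
L_{\hat k}-L_{k_0}&\le\Delta_{\hat kk_0}+\gamma S_{\hat kk_0}^2/16+4r^2/\gamma\\
&\le\Delta_{kk_0}+\gamma S_{kk_0}^2/16+4r^2/\gamma\\
&\le L_k-L_{k_0}+\gamma S_{kk_0}^2/8+8r^2/\gamma .
\end{align*}
Therefore $L_{\hat k}\le L_k+\gamma T_k+10r^2/\gamma$. \qed

\section{Examples}

\subsection{Example \ref{ex:surrogate}}\label{app:example}

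The index $J$ is geometric with success probability $2^{-n}$. The fitted coefficient is $\hat\beta=1+n^{-1}\sum_ix_i^{(0)}\varepsilon_i$. At a new point, $x^{(J)}$ is independent of $x^{(0)}$, so
$$
\ErrR_{\bX,\by}=\sigma^2+1+\hat\beta^2\to\sigma^2+2 .
$$
The hat matrix is a rank-one projection with diagonal entries $1/n$, and $V_\bX=1/n$. Hence $\dfR=1$. For least squares on one variable, the estimator of Luan et al.\ (2021, Section 5.2) is
$$
\frac1n\sum_i\frac{(y_i-\hat\mu(x_i))^2}{(1-H_{ii})^2}+\frac{\sigma^2}n\Bigl(2\dfR+n-1-\sum_i\frac1{1-H_{ii}}\Bigr).
$$
The residuals are $\varepsilon_i+(1-\hat\beta)x_i^{(0)}$, so the first term tends to $\sigma^2$. The second term equals $-\sigma^2/\{n(n-1)\}$.

For LOOCV, let $B_i$ indicate that one of the columns $1,\ldots,J-1$ differs from column $0$ in row $i$ only. When observation $i$ is deleted, the selected variable takes the value $(1-2B_i)x_i^{(0)}$ at that observation. The deleted-case coefficients tend to one in mean square, and the errors are independent of the design. Thus the LOOCV error is
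$$
\frac1n\sum_i\bigl(\varepsilon_i+2B_ix_i^{(0)}\bigr)^2+o_p(1)=\sigma^2+\frac4n\sum_iB_i+o_p(1).
$$
Given $J$ and column $0$, the earlier columns are independent and uniform over the other $2^n-1$ sign patterns. The $B_i$ are then negatively correlated, with common mean
$$
p_n=1-\Bigl(1-\frac1{2^n-1}\Bigr)^{J-1}.
$$
Consequently $n^{-1}\sum_iB_i=p_n+o_p(1)$. Since $2^{-n}J$ converges in distribution to a standard exponential variable, $p_n$ converges in distribution to a uniform variable on $[0,1]$.

\end{document}
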